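# On ADMM in Personalized Federated Learning: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLAME, due to Zhu et al., trains personalized and global models by an inexact alternating direction method of multipliers (ADMM) with randomly selected clients. Its main theorem states that the iterates converge to a stationary point when the losses are smooth, coercive, and real analytic or semialgebraic. We give a short proof under the same assumptions and parameter conditions. After the dual variables are eliminated and the tolerances are treated as coordinates, FLAME becomes a random block descent on one coercive function. The decreases of this function occupy non-overlapping intervals, and one integral over these intervals bounds the expected length of the trajectory. The proof needs no analysis of the cluster set, no separate treatment of errors, and no Borel–Cantelli or martingale convergence theorem. It also covers partial participation, which the original argument does not. The convergence rates follow from the same descent inequality.

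**Index Terms.** Federated learning, ADMM, global convergence, partial participation, Łojasiewicz inequality.

## I. Introduction

Federated learning (FL) lets many clients train a model without pooling their data [2]. When their data differ, a single model may serve some of them poorly. Personalized FL therefore gives each client its own model and ties it to a global one, for example through a Moreau envelope [3]. Zhu et al. [1] solve this problem with an inexact ADMM called FLAME. Their central result [1, Theorem 2] is that accumulation points are stationary and that, for real analytic or semialgebraic losses, the whole sequence converges.

Their proof follows the Kurdyka–Łojasiewicz (KŁ) scheme of [4], [5]. It splits the change of the augmented Lagrangian into four terms, bounds four partial gradients, shows that six auxiliary sequences vanish, and carries an error term through a KŁ telescoping argument. Its relative error bound [1, Lemma 2] applies the update equations to every client in every round, so that step requires full participation. Recent analyses of other randomized methods allow unbounded waiting times between selections, at the cost of further probabilistic arguments [17], [18].

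We replace this chain with two lemmas. The first shows that each selected client lowers a function $\Psi$ by at least a fixed multiple of its squared block gradient. The second bounds a weighted sum of gradient norms by a constant that does not depend on the selections. The theorem follows by taking an expectation. The only substantial outside result is the pointwise Łojasiewicz inequality, which [1] also uses and which says nothing about algorithms.

This paper contributes the following.

- We prove [1, Theorem 2] in full, with inexact local solutions and random selection. The conclusion is almost sure, and it is deterministic under full participation.
- We obtain the stronger conclusion that the trajectory has finite expected length.
- We derive the convergence of objective values and the orders of convergence stated in [1]. Two details of these companion statements need correction, as noted in Section V.

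Section II discusses earlier work, Section III collects the preliminaries, and Section IV recalls FLAME. Section V states the results, with theorems numbered as in [1], and Section VI concludes. The proofs are in the appendix.

## II. Related Work

Three lines of work bear on the proof.

**Nonconvex and inexact ADMM.** Hong et al. [6] control the multipliers through the primal variables. Li and Pong [7] and Themelis and Patrinos [8] analyze splitting methods through merit functions, and Latafat et al. [11] view incremental aggregated methods as block-coordinate descent. Zhou and Li [9] add geometrically decreasing tolerances to the Lagrangian of a federated ADMM, and [1] does the same. Sun et al. [10] make the error an extra variable of the Lyapunov function. Our function $\Psi$ combines these devices. Its tolerance-free part already appears in the appendix of [1], where it serves to compare the Lagrangian with the objective.

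**Length of descent trajectories.** Bounding length by an integral over function values goes back to Łojasiewicz and Kurdyka [12]; see also Bolte et al. [13]. Josz [14] treats several critical values at once through the distance to the set of those values, and we borrow this idea. The integral comparison that yields rates is that of Attouch and Bolte [15].

**Randomized methods under the KŁ property.** Fest et al. [16] make the KŁ inequality uniform over finitely many levels. Z. Yang et al. [17] prove almost sure convergence and rates for an abstract class of monotone randomized algorithms. Closest to our argument is W. Yang [18, Theorem 6], on randomized block proximal linearization. That proof also bounds a selection-weighted sum and then removes the weights. It first identifies the cluster set of each path, uniformizes the KŁ inequality there, and telescopes a regularized desingularizing function. The resulting bound is random, so a conditional Borel–Cantelli lemma is needed to finish. Our bound is deterministic and uses none of these steps. The settings of [17], [18] are more general in other respects, and we invoke no result from them.

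***Remarks.*** 1) To our knowledge, [1] contains the only earlier convergence proof for FLAME. 2) Almost sure convergence of randomized descent under the KŁ property is known. 3) What we add is the reduction of FLAME to block descent and the interval argument that shortens the passage from descent to convergence.

## III. Preliminaries

### A. Notations

Let $[m]:=\{1,\dots,m\}$. Norms are Euclidean. Client $i\in[m]$ has a loss $f_i:\mathbb R^n\to\mathbb R$ and a weight $\alpha_i>0$, with $\sum_i\alpha_i=1$.

| Notation | Description |
|---|---|
| $\Theta=(\theta_i)$, $W=(w_i)$, $w$ | personalized, local, and global models |
| $\Pi=(\pi_i)$ | dual variables |
| $\mathcal P=(\Theta,W,\Pi,w)$ | full iterate |
| $\lambda>0$, $\rho>0$ | regularization and penalty parameters |
| $a_i$ | the product $\lambda\alpha_i$ |
| $\epsilon_i^t\ge0$, $\upsilon_i\in(0,1)$ | local tolerance and its reduction factor |

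We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $m,\lambda,\rho$, the $\alpha_i$ and $\upsilon_i$, and the Lipschitz constant $L$ below.

### B. Łojasiewicz Inequality

Real analytic and semialgebraic functions are subanalytic, and so are finite sums of continuous subanalytic functions [20].

**Proposition 1** ([19, Theorem 3.1]). *Let $g:\mathbb R^k\to\mathbb R$ be $C^1$ and subanalytic. For every $\bar z$ there are $\sigma\in(0,1)$ and $C>0$ such that $|g(z)-g(\bar z)|^\sigma\le C\|\nabla g(z)\|$ on a neighborhood of $\bar z$.*

The cited theorem concerns critical points. At other points the inequality follows from continuity.

## IV. The FLAME Algorithm

### A. Problem Formulation

FLAME addresses the problem

$$\min_{\Theta,w}\ f(\Theta,w):=\sum_{i=1}^m\Big(\alpha_if_i(\theta_i)+\frac{a_i}2\|\theta_i-w\|^2\Big)\tag{1}$$

through the split form

$$\min_{\Theta,W,w}\ \tilde f(\Theta,W):=\sum_{i=1}^m\Big(\alpha_if_i(\theta_i)+\frac{a_i}2\|\theta_i-w_i\|^2\Big)\quad\text{s.t. }w_i=w,\ i\in[m].\tag{2}$$

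We put $f^*:=\inf f$. The augmented Lagrangian is

$$\mathcal L(\mathcal P):=\tilde f(\Theta,W)+\sum_{i=1}^m\Big(\langle\pi_i,w_i-w\rangle+\frac\rho2\|w_i-w\|^2\Big).\tag{3}$$

### B. Stationary Points

As in [1], $\mathcal P$ is *stationary for (2)* if, for all $i$,

$$\nabla f_i(\theta_i)+\lambda(\theta_i-w_i)=0,\qquad \pi_i=a_i(\theta_i-w_i),\qquad w_i=w,\qquad \sum_j\pi_j=0.\tag{4}$$

These equations are equivalent to $\nabla\mathcal L(\mathcal P)=0$. They imply $\nabla f_i(\theta_i)+\lambda(\theta_i-w)=0$ and $w=\sum_i\alpha_i\theta_i$, which is the definition of $(\Theta,w)$ being *stationary for (1)*.

### C. The Iteration

In round $t\ge0$ the server computes

$$w^t=\frac1m\sum_{i=1}^m\Big(w_i^t+\frac1\rho\pi_i^t\Big)\tag{5}$$

and selects $\mathcal S^t\subseteq[m]$. Each $i\in\mathcal S^t$ takes $\epsilon_i^{t+1}\le\upsilon_i\epsilon_i^t$ and updates its variables so that

$$\|\alpha_i\nabla f_i(\theta_i^{t+1})+a_i(\theta_i^{t+1}-w_i^t)\|^2\le\epsilon_i^{t+1},\tag{6}$$

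$$(a_i+\rho)w_i^{t+1}=a_i\theta_i^{t+1}+\rho w^t-\pi_i^t,\tag{7}$$

$$\pi_i^{t+1}=\pi_i^t+\rho(w_i^{t+1}-w^t).\tag{8}$$

The other clients keep their variables and tolerances. As in [1], the local solver enters the analysis only through (6).

Let $\mathcal F_t$ be the history just before $\mathcal S^t$ is drawn. We require only that, for some $p>0$,

$$\mathbb P(i\in\mathcal S^t\mid\mathcal F_t)\ge p\qquad\text{for all }i,t.\tag{9}$$

Drawing $s$ clients uniformly gives $p=s/m$, and full participation gives $p=1$.

Equations (7) and (8) give $\pi_i^{t+1}=a_i(\theta_i^{t+1}-w_i^{t+1})$. Following [1, Lemma 3], we fix an initial point that satisfies this relation, so that

$$\pi_i^t=a_i(\theta_i^t-w_i^t)\qquad\text{for all }i,t.\tag{10}$$

Appendix B removes this convention.

## V. Theoretical Analysis

### A. Main Assumptions

The assumptions are those of [1].

**Assumption 1.** Each $f_i$ is nonnegative and lower semicontinuous, and is real analytic or semialgebraic.

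**Assumption 2.** Each $f_i$ is differentiable with an $L$-Lipschitz gradient.

**Assumption 3.** Each $f_i$ is coercive.

Throughout, we impose the parameter conditions of [1]: for every $i$,

$$B_i:=\frac{a_i+\rho}2-\frac{a_i^2(1+\rho)}{\rho^2}>0,\qquad \rho\ge a_i,\qquad G_i:=\frac{1-\rho^2}{\rho^2}a_i^2-\frac{L\alpha_i+\rho}2>0.\tag{11}$$

In fact $\rho>a_i$, because $\rho=a_i$ would give $B_i=-1$.

### B. Global Convergence

Give client $i$ the block $z_i=(\theta_i,w_i,\delta_i)$ with $\delta_i\in\mathbb R$, and let $z=(z_1,\dots,z_m,w)$. With $\kappa_i:=\big(B_i+\frac1{4G_i}\big)/(1-\upsilon_i)$, define

$$\Psi(z):=\sum_{i=1}^m\Big(\alpha_if_i(\theta_i)+\frac{a_i}2\|\theta_i-w\|^2+\frac{\rho-a_i}2\|w_i-w\|^2+\kappa_i\delta_i^2\Big)\ \ge f^*.\tag{12}$$

The iterates define points $z^t$ through $\delta_i^t:=\sqrt{\epsilon_i^t}$. Writing $\nabla_i$ for the gradient in $z_i$, set

$$\Psi_t:=\Psi(z^t),\qquad R_t:=\|\nabla\Psi(z^t)\|,\qquad \xi_t:=\frac1{R_t^2}\sum_{i\in\mathcal S^t}\|\nabla_i\Psi(z^t)\|^2\in[0,1],$$

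with $\xi_t:=1$ if $R_t=0$. Thus $\xi_t$ is the share of the squared gradient held by the selected clients.

**Lemma 1** (Block descent). *Under Assumption 2, there is a constant $\beta>0$ such that, for all $t$,*

$$\Psi_t-\Psi_{t+1}\ge\beta\xi_tR_t^2,\qquad \|\mathcal P^{t+1}-\mathcal P^t\|\lesssim R_t,\qquad \mathbb E[\xi_t\mid\mathcal F_t]\ge p.$$

**Lemma 2** (Weighted length). *Under Assumptions 1–3, there is a deterministic $M<\infty$ such that $\sum_t\xi_tR_t\le M$ for every sequence of selections.*

Lemma 1 suffices for the values and gradients.

**Theorem 1.** *Let Assumption 2 hold and let each $f_i$ be bounded below.*

*a) Under Assumption 3, $\{\mathcal P^t\}$ is bounded.*

*b) Almost surely, $\mathcal L(\mathcal P^t)$, $f(\Theta^t,w^t)$, and $\tilde f(\Theta^t,W^t)$ have a common finite limit.*

*c) Almost surely, $\nabla\mathcal L$, $\nabla f$, $\nabla_\Theta\tilde f$, and $\sum_i\nabla_{w_i}\tilde f$ tend to zero along the iterates.*

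The last sum is what the proof in [1] denotes by $\nabla_W\tilde f$. The statement of a) in [1] omits coercivity, but its proof uses it, and Appendix B shows that it cannot be dropped. We now come to the main theorem.

**Theorem 2** (Global convergence). *Let Assumptions 2 and 3 hold.*

*a) Almost surely, every accumulation point $\mathcal P^\infty$ of $\{\mathcal P^t\}$ is stationary for (2), and $(\Theta^\infty,w^\infty)$ is stationary for (1).*

*b) If Assumption 1 also holds, then*

$$\mathbb E\sum_{t=0}^\infty\|\mathcal P^{t+1}-\mathcal P^t\|<\infty.$$

*In particular, the whole sequence converges almost surely to such a point.*

Under full participation $\xi_t=1$, and the proofs apply to every run without taking expectations. In general, "almost surely" is unavoidable: if a client is never selected, its first equation in (4) keeps its initial residual.

### C. Convergence Rate

**Theorem 3.** *Let Assumption 2 hold and let $f^*>-\infty$. Then, for all $T\ge1$,*

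$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\mathcal P^t)\|^2\lesssim\frac{\Psi_0-f^*}{pT}.$$

This bound is in expectation, and we do not track its constant. Unlike [1, Theorem 3], it has no term that persists as $T\to\infty$.

For the second type of rate, [1] supposes that $\frac{\sqrt c}{1-\tau}x^{1-\tau}$, with $c>0$ and $\tau\in[0,1)$, is a desingularizing function at the limit $\mathcal P^\infty$. This means that

$$\big(\mathcal L(\mathcal P)-\mathcal L(\mathcal P^\infty)\big)^\tau\le\sqrt c\,\|\nabla\mathcal L(\mathcal P)\|\tag{13}$$

for all $\mathcal P$ near $\mathcal P^\infty$ with $\mathcal L(\mathcal P)>\mathcal L(\mathcal P^\infty)$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For almost every run, if $\mathcal P^t\to\mathcal P^\infty$ and (13) holds, then the following statements hold for $E_t:=|\mathcal L(\mathcal P^t)-\mathcal L(\mathcal P^\infty)|+\sum_i\epsilon_i^t$, with constants that may depend on the run.*

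*a) Necessarily $\tau\ge1/2$.*

*b) If $\tau=1/2$, then $E_t=O(q^t)$ for some $q\in(0,1)$.*

*c) If $\tau>1/2$, then $E_t=O(t^{-1/(2\tau-1)})$.*

The Lyapunov gap in [1, Theorem 4] is $\mathcal L(\mathcal P^t)-\mathcal L(\mathcal P^\infty)+\sum_i\iota_i\epsilon_i^t$ for fixed weights $\iota_i>0$. It is $O(E_t)$, so its linear and sublinear rates follow. The finite termination case $\tau=0$ is vacuous by a); see [17, Theorem 8] for a general result of this kind. We do not claim the particular ratio $q$ printed in [1], which can fail (Appendix B).

## VI. Conclusion and Future Work

FLAME is a random block descent on the function (12), and its global convergence follows from one descent inequality, one integral, and one expectation. The descent inequality uses strong convexity of the local subproblems, which (11) implies. A natural next question is what remains true when $\lambda\le L$.

## Appendix A: Convergence

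Parts A–C form the complete proof of the main theorem. Parts D and E prove the companion results.

### A. Proof of Lemma 1

*The server step.* By (10) and (5), for every $t$,

$$\nabla_w\Psi(z^t)=\sum_i(\rho w^t-\rho w_i^t-\pi_i^t)=0.$$

Hence $R_t^2=\sum_i\|\nabla_i\Psi(z^t)\|^2$, and (9) gives $\mathbb E[\xi_t\mid\mathcal F_t]\ge p$. Since $\Psi$ is convex in $w$, the point $w^{t+1}$ minimizes $\Psi(z_1^{t+1},\dots,z_m^{t+1},\cdot)$. It therefore suffices to prove the descent inequality with $w$ frozen at $w^t$.

*The client step.* Fix $i\in\mathcal S^t$ and drop the index from the constants. Put

$$d:=\theta_i^{t+1}-\theta_i^t,\quad v:=w_i^{t+1}-w_i^t,\quad y:=w_i^t-w^t,\quad \delta:=\delta_i^t,\quad N^2:=\|d\|^2+\|v\|^2+\delta^2.$$

By (10), the dual update (8) reads

$$\rho(y+v)=a(d-v).\tag{14}$$

Let $\mu:=a-\alpha L$. Adding the two expressions in (11) gives

$$\frac\mu2=\frac{a^2(1+\rho)}\rho+B+G>0.\tag{15}$$

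So $h(\theta):=\alpha f_i(\theta)+\frac a2\|\theta-w^t\|^2$ is $\mu$-strongly convex with a $2a$-Lipschitz gradient. By (6), $\nabla h(\theta_i^{t+1})=e+ay$ for some $e$ with $\|e\|\le\delta$. The change $\Delta$ in the $i$-th summand of (12) thus satisfies

$$
\begin{aligned}
\Delta&\le\langle e+ay,d\rangle-\frac\mu2\|d\|^2+\frac{\rho-a}2\big(\|y+v\|^2-\|y\|^2\big)-\kappa(1-\upsilon_i)\delta^2\\
&=\langle e,d\rangle-\frac\mu2\|d\|^2+\rho\|y+v\|^2-\frac{\rho+a}2\|v\|^2-\Big(B+\frac1{4G}\Big)\delta^2,
\end{aligned}
$$

where we substituted $ad=\rho y+(\rho+a)v$, from (14), into $\langle y,ad\rangle$. Young's inequality and (14) give

$$\langle e,d\rangle\le G\|d\|^2+\frac{\delta^2}{4G},\qquad \rho\|y+v\|^2=\frac{a^2}\rho\|d-v\|^2\le\frac{a^2(1+\rho)}\rho\|d\|^2+\frac{a^2(1+\rho)}{\rho^2}\|v\|^2.$$

With (15) and the definition of $B$, we obtain

$$\Delta\le-BN^2.\tag{16}$$

*Comparison with the gradient.* The block gradient is $g:=\nabla_i\Psi(z^t)=\big(\nabla h(\theta_i^t),\,(\rho-a)y,\,2\kappa\delta\big)$. Strong convexity and smoothness of $h$ give

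$$\mu\|d\|\le\|e+ay-\nabla h(\theta_i^t)\|\le2a\|d\|.\tag{17}$$

By (14), $\|y\|\lesssim N$, so the right inequality in (17) gives $\|g\|\lesssim N$. Summing (16) over $\mathcal S^t$ now proves the descent inequality.

Conversely, $\|y\|+\delta\lesssim\|g\|$ because $\rho>a$. The left inequality in (17) gives $\|d\|\lesssim\|g\|$, and then (14) gives $\|v\|\lesssim\|g\|$. By (10) and (5), $\mathcal P^t$ is a fixed linear function of $(\Theta^t,W^t)$. Hence $\|\mathcal P^{t+1}-\mathcal P^t\|\lesssim R_t$. ∎

### B. Proof of Lemma 2

The function $\Psi$ is $C^1$ and subanalytic. It is coercive by Assumption 3 and $\rho>a_i$. So $K:=\{\Psi\le\Psi_0\}$ is compact, and it contains every $z^t$ by Lemma 1.

Cover $K$ by finitely many neighborhoods from Proposition 1, and let $V$ be the finite set of values of $\Psi$ at their centers. Since $\Psi$ is bounded on $K$, each exponent can be raised at the cost of a larger constant. Hence there are $\sigma\in[1/2,1)$ and $C_1$ with

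$$\operatorname{dist}(\Psi(z),V)^\sigma\le C_1\|\nabla\Psi(z)\|\qquad\text{for all }z\in K.$$

By Lemma 1, the intervals $I_t:=[\Psi_t-\beta\xi_tR_t^2,\ \Psi_t]\subseteq[\Psi_{t+1},\Psi_t]$ have disjoint interiors. For $u\in I_t$,

$$\operatorname{dist}(u,V)^\sigma\le C_1R_t+(\beta R_t^2)^\sigma\le C_2R_t,$$

because $2\sigma\ge1$ and $\nabla\Psi$ is bounded on $K$. Since $I_t$ has length $\beta\xi_tR_t^2$, and rounds with $R_t=0$ contribute nothing,

$$\frac\beta{C_2}\sum_t\xi_tR_t\ \le\ \sum_t\int_{I_t}\frac{du}{\operatorname{dist}(u,V)^\sigma}\ \le\ \int_{\min\Psi}^{\Psi_0}\frac{du}{\operatorname{dist}(u,V)^\sigma}.$$

The last integral is finite because $V$ is finite and $\sigma<1$. None of $V,\sigma,\beta,C_2$ depends on the selections. ∎

### C. Proof of Theorem 2

a) Since $R_t$ is $\mathcal F_t$-measurable, Lemma 1 gives

$$\beta p\,\mathbb E\sum_tR_t^2\le\beta\,\mathbb E\sum_t\xi_tR_t^2\le\Psi_0-f^*<\infty.\tag{18}$$

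Thus $R_t\to0$ almost surely. Put $y_i:=w_i^t-w^t$. Then $\|y_i\|\lesssim R_t$, since $\nabla_{w_i}\Psi(z^t)=(\rho-a_i)y_i$. By (10) and (5), the gradients of $\mathcal L$ at $\mathcal P^t$ in $\theta_i,w_i,\pi_i,w$ are, respectively,

$$\nabla_{\theta_i}\Psi(z^t)-a_iy_i,\qquad\rho y_i,\qquad y_i,\qquad0.$$

Therefore

$$\|\nabla\mathcal L(\mathcal P^t)\|\lesssim R_t.\tag{19}$$

By continuity, $\nabla\mathcal L$ vanishes at every accumulation point. Section IV-B gives both stationarity claims.

b) By Lemmas 1 and 2,

$$\mathbb E\sum_t\|\mathcal P^{t+1}-\mathcal P^t\|\ \lesssim\ \mathbb E\sum_tR_t\ \le\ \frac1p\,\mathbb E\sum_t\xi_tR_t\ \le\ \frac Mp.$$

So $\{\mathcal P^t\}$ is almost surely a Cauchy sequence, and its limit is stationary by a). ∎

### D. Proofs of Theorems 1 and 3

The bounds (18) and (19) use only Assumption 2 and $f^*>-\infty$. Together they prove Theorem 3. We turn to Theorem 1, keeping the notation $y_i$.

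a) The points $z^t$ lie in a sublevel set of the coercive function $\Psi$, and $\mathcal P^t$ is a linear function of $z^t$.

b) The sequence $\Psi_t$ is nonincreasing and bounded below, so it converges. Expanding $\|(\theta_i^t-w_i^t)+y_i\|^2$ in (12) and using (10) gives

$$\Psi_t=\mathcal L(\mathcal P^t)+\sum_i\kappa_i\epsilon_i^t.\tag{20}$$

Almost surely $\|y_i\|^2+\epsilon_i^t\lesssim R_t^2\to0$. By (20) and (12), $\mathcal L(\mathcal P^t)$ and $f(\Theta^t,w^t)$ then have the same limit as $\Psi_t$. Since the $f_i$ are bounded below, $\Psi_t\le\Psi_0$ bounds $\theta_i^t-w^t$ and $y_i$, and hence $\pi_i^t$. So $\mathcal L-\tilde f\to0$ by (3).

c) By (19), $\nabla\mathcal L(\mathcal P^t)\to0$ almost surely. At the iterates,

$$\nabla_\Theta f=\nabla_\Theta\Psi,\qquad\nabla_wf=\sum_i(\rho-a_i)y_i,\qquad\nabla_\Theta\tilde f=\nabla_\Theta\mathcal L,\qquad\sum_i\nabla_{w_i}\tilde f=\rho\sum_iy_i,$$

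and each of these has norm $\lesssim R_t$. ∎

### E. Proof of Theorem 4

Averages of uniformly bounded martingale differences tend to zero almost surely [21]. Applied to $\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]$, this gives $\liminf_t\frac1t\sum_{k<t}\xi_k\ge p$. Fix a convergent run on which this holds and $R_t\to0$. Its limit is stationary by (19).

a) Shift the $w$-component of $\mathcal P^\infty$ by a small vector $x\ne0$. By (4), $\mathcal L$ increases by $\frac{m\rho}2\|x\|^2$, while its gradient is $O(\|x\|)$. Letting $x\to0$ in (13) forces $2\tau\ge1$.

b), c) By (20), $r_t:=\Psi_t-\mathcal L(\mathcal P^\infty)$ decreases to zero. For large $t$, (13), (19), and (20) give

$$r_t=O\big(R_t^{1/\tau}+R_t^2\big)=O\big(R_t^{1/\tau}\big).$$

Lemma 1 then yields $\gamma>0$ and $t_0$ such that $r_t-r_{t+1}\ge\gamma\xi_tr_t^{2\tau}$ for $t\ge t_0$. For all large $t$ with $r_t>0$,

$$\frac{\gamma pt}2\le\gamma\sum_{k=t_0}^{t-1}\xi_k\le\sum_{k=t_0}^{t-1}\frac{r_k-r_{k+1}}{r_k^{2\tau}}\le\int_{r_t}^{r_{t_0}}\frac{du}{u^{2\tau}}.$$

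Thus $r_t\le r_{t_0}e^{-\gamma pt/2}$ if $\tau=1/2$, and $r_t\le\big((2\tau-1)\gamma pt/2\big)^{-1/(2\tau-1)}$ if $\tau>1/2$.

Finally, (16) gives $r_k-r_{k+1}\ge B_i(\epsilon_i^k-\epsilon_i^{k+1})$ for every $i$, selected or not. Summing over $k\ge t$ gives $B_i\epsilon_i^t\le r_t$. Hence $E_t=O(r_t)$ by (20). ∎

## Appendix B: Extension and Examples

**Arbitrary initialization.** For any initial multipliers, (10) holds from the first time $T$ by which every client has been updated. By (9), $\mathbb P(T>k)\le m(1-p)^k$, so $T$ is almost surely finite. The proofs use the initial point only through (10) and an upper bound on $\Psi_0$. They therefore apply from round $k$ onward, conditionally on any event $\{T=k,\ \Psi_k\le j\}\in\mathcal F_k$ of positive probability, where $j,k\in\mathbb N$. These countably many events cover almost every run, so all almost sure conclusions persist.

**Two details of the companion statements in [1].** Take $m=n=1$, $\rho=0.1$, $\lambda=0.023$, and $L=0.004$. These values satisfy (11).

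1. For $f_1(\theta)=L\log(1+e^{-\theta})$, there is no stationary point. By Theorem 1c), the iterates have no accumulation point. So boundedness in [1, Theorem 1a)] does not follow from smoothness alone.

2. For $f_1(\theta)=L\theta^2/2$, the run $\mathcal P^t\equiv0$ with $\epsilon_1^t=\upsilon_1^t$ is admissible. The quadratic $\mathcal L$ satisfies (13) with $\tau=1/2$, and the Lyapunov gap of [1] equals $\iota_1\upsilon_1^t$. The ratio $cD_2/(D_1+cD_2)<1$ printed in [1, Theorem 4b)] does not depend on $\upsilon_1$, so that bound fails once $\upsilon_1$ exceeds it. The rate is still linear, as Theorem 4b) asserts.
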